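# The Price of a Stale Report: An Exchange Law Between Delay and Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A feed that reports the state of a Markov world $d$ steps late has a definite value for every decision. How much channel capacity is that feed worth? We prove that the answer is exactly $R(d)=\mathcal T(d)-\mathcal T(d+1)$, where $\mathcal T(d)=I(S_0;S_d)$ is the temporal information. No code on a channel of smaller capacity serves every decision as well as the feed does. A Gaussian feedback channel of capacity $R(d)$ does, for a single source, with no coding delay and one code for all decisions. The law holds for every finite ergodic chain at every delay, and the optimal code transmits a fictitious past in place of the true one. Three extensions follow. First, the same argument prices feeds with random ages, and the threshold is the same on every discrete memoryless channel when many sources share it. Second, for a single source a digital link needs rate at most $R+O(\sqrt R)$, uniformly in the number of states, and in each fixed world it needs order $\sqrt R$. Third, when the encoder sees only a noisy sensor, we determine the price of a late feed, including its leading constant.

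## 1 Introduction

Blackwell (1953) calls one source of information at least as good as another if it is at least as valuable in every decision. Szpankowski (2026) applies the values of Howard (1966) and DeGroot (1962) to a report of a Markov world that arrives $d$ steps late. Two curves govern that theory. The ceiling $\bar{\mathcal V}(d)$ on normalized decision values decays like $|\lambda_2|^d$, and the temporal information $\mathcal T(d)$ (Szpankowski and Vaccaro, 2026) decays like $|\lambda_2|^{2d}$. The same paper finds the best one-bit report for a known decision, and leaves longer reports and noisy reports open. We ask the question behind both problems. Delay and scarce bandwidth each degrade what a receiver knows. Is there an exact rate of exchange between them, valid for all decisions at once?

Work on the age of information (Yates et al., 2021) mainly studies when to forward true samples, sometimes scoring them by $\mathcal T$ (Sun and Cyr, 2019). Moeller and Krishnamachari (2026) compare stale global information with fresh local information under quadratic loss. Causal coding fixes one distortion measure and optimizes for it (Gorbunov and Pinsker, 1973; Witsenhausen, 1979; Walrand and Varaiya, 1983). Its solutions are generally dynamic programs, or semidefinite programs for Gaussian sources (Tanaka et al., 2017). We ask for more, namely one code that is as good as a delayed feed for every decision, and this problem has a closed-form answer. To our knowledge the exchange law is new.

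The idea is that a belief $b$ about the present state loses information at the rate $\Gamma(b)=D(b\|\pi)-D(bK\|\pi)$, and a channel must replace what is lost. Since $\Gamma$ is convex, it is itself the payoff of a decision, and no code can earn more in that decision than its capacity. The delayed feed earns $R(d)$. Conversely, the encoder can replace exactly what is lost by advancing a fictitious past one step along a Markov bridge to the present.

Several ingredients are known. Convexity of entropy production goes back at least to Spohn (1978) and is used in dynamic rational inattention (Miao and Xing, 2024). The lost information appears in Still et al. (2012). Letting a signal depend only on the present state and earlier signals is a standard reduction (Witsenhausen, 1979; Steiner et al., 2017). Our bridge is the coupling of Diaconis and Fill (1990) for the identity $K^dK=KK^d$. We transmit it with the drift of Föllmer (1985); Morris and Strack (2019) likewise realize experiments by Gaussian sampling.

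**Contributions.** (i) The exchange law, with an exact rule for adding latency (Theorem 1). (ii) The exact price of any stationary causal feed (Theorem 2). (iii) A square-root law for digital links, based on a low-rate channel simulation lemma (Theorem 3). (iv) The exchange law on every discrete memoryless channel shared by many sources (Theorem 4). (v) The asymptotic price when the world is hidden behind a noisy sensor (Theorem 5).

## 2 Setup

Let $(S_t)_{t\in\mathbb Z}$ be a stationary, irreducible, aperiodic chain on $N$ states, with kernel $K$ and stationary law $\pi$. Reversibility is not assumed. Information is in nats, and $h$ is the binary entropy. A *decision* is a function $\Phi(b)=\max_a\langle b,r_a\rangle$ of the belief $b$, with finitely many actions. Put

$$\mathcal T(d)=\mathbb E_{s\sim\pi}D(K^d(s,\cdot)\|\pi),\qquad \bar{\mathcal V}(d)=\mathbb E_{s\sim\pi}\|K^d(s,\cdot)-\pi\|_{\rm TV},\qquad R(d)=\mathcal T(d)-\mathcal T(d+1).$$

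**Codes.** At step $t=1,2,\dots$ an encoder observes $S_t$ and the receiver obtains a signal $M_t$. They may share randomness $U$ independent of the world. Write $\mathcal M_t=(U,M_1,\dots,M_t)$. Codes are causal: given $S_{\le t}$, the record $\mathcal M_t$ is independent of the future of the world. The receiver's belief is $b_t=\mathbb P(S_t\in\cdot\mid\mathcal M_t)$, with $b_0=\pi$. The *information rate* of a code is

$$\limsup_{n}\frac1n\sum_{t\le n}I_t,\qquad I_t=I(S_{\le t};M_t\mid\mathcal M_{t-1}).$$

On a memoryless channel of capacity $C$ per step, with or without feedback, the information rate is at most $C$ (Cover and Thomas, 2006, Ch. 7).

**The Gaussian link.** In step $t$ the receiver observes a path $dM_t(u)=x_t(u)\,du+d\xi_t(u)$, $0\le u\le1$, where $\xi_t$ is a fresh Brownian motion. The input $x_t(u)$ may depend on what the encoder has seen, including all earlier output. The *energy* of the step is $\frac12\mathbb E\int_0^1x_t(u)^2du$, and it is at least $I_t$ (Kadota et al., 1971). A link of capacity $C$ allows long-run average energy $C$.

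**Definition 1 (Matching).** A code *matches age $d$* if, for every decision $\Phi$,

$$\liminf_n\frac1n\sum_{t\le n}\mathbb E\,\Phi(b_t)\ \ge\ \mathbb E_{s\sim\pi}\Phi(K^d(s,\cdot)).\tag{1}$$

The right side is the payoff of a receiver who is told $S_{t-d}$ exactly at every step. By Jensen's inequality and $K^{d+1}=KK^d$, it is non-increasing in $d$. Every continuous convex function on the simplex is a uniform limit of decisions, so (1) extends to all such functions.

**Lemma 1 (A decision that measures capacity).** *The function $\Gamma(b)=D(b\|\pi)-D(bK\|\pi)$ is continuous and convex. Every code satisfies $\sum_{t\le n}\mathbb E\,\Gamma(b_t)\le\sum_{t\le n}I_t$.*

*Proof.* Let $K^*(s',s)=\pi(s)K(s,s')/\pi(s')$. Then

$$\Gamma(b)=\sum_{s,s'}b(s)K(s,s')\log\frac{b(s)K(s,s')}{(bK)(s')\,K^*(s',s)}.\tag{2}$$

This is a relative entropy between two linear functions of $b$, so it is convex. Continuity follows from the definition. By causality, the law of $S_t$ given $\mathcal M_{t-1}$ is $b_{t-1}K$. Hence

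$$I_t\ge I(S_t;M_t\mid\mathcal M_{t-1})=\mathbb E D(b_t\|\pi)-\mathbb E D(b_{t-1}K\|\pi).$$

The right sides sum to $\sum_{t\le n}\mathbb E\Gamma(b_t)+\mathbb ED(b_nK\|\pi)$. $\square$

Note that $R(d)=\mathbb E_s\Gamma(K^d(s,\cdot))$. Thus $R$ is itself a delayed value curve, and in particular it is non-increasing.

## 3 The exchange law

**Theorem 1 (Exchange law).** *Let $d\ge0$.*

*(i) Every code that matches age $d$ has information rate at least $R(d)$.*

*(ii) On the Gaussian link of capacity $R(d)$, some code matches age $d$, with equality in (1) for every decision.*

*(iii) Suppose $K$ is invertible and the encoder sees the world with latency $\ell\le d$. Then (i) and (ii) hold with $R(d-\ell)$ in place of $R(d)$.*

So a link of capacity $C>0$ and latency $\ell$ delivers the age $\ell+\min\{j:R(j)\le C\}$, and for invertible $K$ no smaller one. The proof needs a way to realize a prescribed experiment in one step without waste.

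**Lemma 2 (Exact transmission).** *Condition on $\mathcal M_{t-1}$. Let the encoder hold a variable $X$, and let $W(o\mid x)$ be a channel to a countable alphabet, known to both ends, with output law $q$. Suppose $W(\cdot\mid x)/q$ is bounded for each $x$. One step of the Gaussian link, with energy $I(X;O)$, delivers $O\sim W(\cdot\mid X)$. Given $O$, the received path is independent of the world.*

*Proof.* Let $G$ be standard normal, and choose $\chi$ with $\chi(G)\sim q$. For $X=x$ put

$$f(y)=\frac{W(\chi(y)\mid x)}{q(\chi(y))},\qquad F(u,y)=\mathbb E f(y+\sqrt{1-u}\,G).$$

The encoder sends $\partial_y\log F(u,M_t(u))$. This is Föllmer's drift. The output path has density $f(M_t(1))$ with respect to Wiener measure, and the energy equals the relative entropy of this law, which is $D(W(\cdot\mid x)\|q)$ (Föllmer, 1985; Lehec, 2013). The receiver reads $O=\chi(M_t(1))$. The density depends on the path only through $O$. So, given $O$, the path is a conditioned Brownian motion whatever the world does. Averaging over $X$ gives energy $I(X;O)$. $\square$

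*Proof of Theorem 1.* (i) Apply (1) to $\Gamma$ and use Lemma 1.

(ii) We construct states $Y_t$, known to the receiver, with

$$Y_t\sim\pi,\qquad b_t=K^d(Y_t,\cdot).\tag{3}$$

At step 1, use Lemma 2 with the channel $\pi(y)K^d(y,S_1)/\pi(S_1)$. This gives (3) at the one-time cost $\mathcal T(d)$. At later steps, with $Y_{t-1}=y$, use the channel

$$W(y'\mid y,s)=\frac{K(y,y')\,K^d(y',s)}{K^{d+1}(y,s)},\qquad s=S_t.\tag{4}$$

By induction, $S_t$ has law $K^{d+1}(y,\cdot)$ given $\mathcal M_{t-1}$. So $(Y_t,S_t)$ has conditional law $K(y,y')K^d(y',s)$, which proves (3). The energy of the step is

$$\mathbb E\log\frac{K^d(Y_t,S_t)}{K^{d+1}(Y_{t-1},S_t)}=\mathcal T(d)-\mathcal T(d+1).$$

By (3), every term on the left of (1) equals the right side.

(iii) Let $b_t'$ be the receiver's belief about $S_{t-\ell}$. Its belief about $S_t$ is $b'_tK^\ell$. The map $r_a\mapsto K^\ell r_a$ is a bijection on reward vectors. So a code matches age $d$ for $S_t$ exactly when it matches age $d-\ell$ for the chain $S_{t-\ell}$. Apply (i) and (ii) to that chain. $\square$

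**Reading the code.** The process $Y_t$ is a copy of the Markov chain, and it relates to the present exactly as $S_{t-d}$ does. Delivering the true $S_{t-d}$ costs the full entropy rate $R(0)$ at every delay. The fictitious past omits everything about the true past that says nothing about the present.

**Example 1 (Coding against sampling).** Let the world be $n$ independent symmetric two-state chains with second eigenvalue $\lambda\in(0,1)$, and let $\mu=\log(1/\lambda)$. Then

$$R(d)=n\Big[h\Big(\frac{1-\lambda^{d+1}}2\Big)-h\Big(\frac{1-\lambda^d}2\Big)\Big]\sim\frac n2(1-\lambda^2)\lambda^{2d}.$$

At capacity $cn$ with $c$ small, the optimal age is $\log(1/c)/2\mu+O(1)$. Exact snapshots sent every $\tau$ steps cost $nh((1-\lambda^\tau)/2)$ each, which forces $\tau$ to be of order $1/c$. For $\lambda=0.9$ and $c=10^{-3}$, the code matches age 22. Periodic sampling can afford one snapshot in about 694 steps.

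**Remark 1 (A single report).** Let $K$ be invertible, and let one report about $S_{t-\ell}$ be as good as $S_{t-d}$ for every decision. Use $D(\cdot\|\pi)$ in place of $\Gamma$ in the proof of (iii). This shows that the report carries information at least $\mathcal T(d-\ell)$. The first step of the code attains this bound.

The same method prices other feeds. A *feed* is a countable-valued process $O_t$, jointly stationary with the world, such that $S_{t+1}$ is independent of $(S_{<t},O_{\le t})$ given $S_t$. Put $\hat b=\mathbb P(S_0\in\cdot\mid O_{\le0})$. A code *matches* the feed if (1) holds with right side $\mathbb E\Phi(\hat b)$.

**Theorem 2 (Price of any feed).** *The least information rate of a code that matches the feed is*

$$I(S_0;O_{\le0})-I(S_1;O_{\le0}).\tag{5}$$

*It is attained on the Gaussian link of that capacity.*

*Proof.* The quantity (5) equals $\mathbb E\Gamma(\hat b)$, so Lemma 1 gives the lower bound.

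For the upper bound, use Lemma 2 to send $O'_t$, drawn from the conditional law of $O_t$ given $(O_{1:t-1},S_t)$, evaluated at $(O'_{1:t-1},S_t)$. In both systems the next state depends on the past only through the present state. By induction, $(O'_{1:t},S_t)$ therefore has the law of $(O_{1:t},S_t)$. The energy of step $t$ is $I(S_t;O_{1:t})-I(S_t;O_{1:t-1})$. By stationarity and martingale convergence, it tends to (5), and $\mathbb E\Phi(b_t)\to\mathbb E\Phi(\hat b)$. $\square$

**Corollary 1 (Random ages).** *Suppose a network delivers time-stamped states. Let the age $\Delta_t$ of the freshest one be stationary and independent of the world. Then the feed $(\Delta_t,S_{t-\Delta_t})$ has price $\mathbb E R(\Delta_0)$.*

*Proof.* Here $\hat b=K^{\Delta_0}(S_{-\Delta_0},\cdot)$. $\square$

## 4 What bits can buy

In a *digital* code, $M_t$ is a discrete symbol received without error. The rate is $\limsup_n\frac1n\sum_{t\le n}H(M_t\mid\mathcal M_{t-1})$, as in entropy-coded causal coding (Neuhoff and Gilbert, 1982). Let $R_{\rm dig}(d)$ be the infimum of the rates of digital codes that match age $d$. Put

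$$\kappa=\sum_{j\ge0}\max_{s,s'}\|K^j(s,\cdot)-K^j(s',\cdot)\|_{\rm TV}<\infty.$$

**Theorem 3 (Digital price).** *Write $R=R(d)$.*

*(i) In every world, $R\le R_{\rm dig}(d)\le R+50\sqrt R$.*

*(ii) For each $\tau\ge1$, age $d+\tau-1$ is matched by sending one prefix-free binary word every $\tau$ steps. After the first word, the mean length is at most $\tau R+\log(\tau R+1)+4$ nats.*

*(iii) $R_{\rm dig}(d)\ge\bar{\mathcal V}(d)/2\kappa$. Consequently, with constants depending on $K$ but not on $d$,*

$$R_{\rm dig}(d)\asymp\bar{\mathcal V}(d)\asymp\sqrt{R(d)}.\tag{6}$$

*Proof sketch.* Parts (i) and (ii) simulate the bridge (4) with shared randomness. The usual simulation bound has a constant overhead, which would swamp a small $R$. Lemma 3 replaces that overhead by $O(\sqrt R)$. For (iii), a symbol of small entropy almost always takes its most likely value, so it moves the belief only in proportion to its entropy. The full proof is in Appendix A. $\square$

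Both curves of Szpankowski (2026) now have an operational meaning. Temporal information is the area under the capacity curve, $\mathcal T(d)=\sum_{j\ge d}R(j)$. The ceiling is, up to constants, the price in noiseless bits. When $R$ is large, bits are as good as capacity to first order. When $R$ is small and the world is fixed, they are quadratically worse.

**Example 2 (One bit, two prices).** For one symmetric two-state chain with $\lambda\in(0,1)$,

$$R(d)\sim\tfrac12(1-\lambda^2)\lambda^{2d},\qquad (1-\lambda)\lambda^d\le\frac{R_{\rm dig}(d)}{\log2}\le\frac{(1-\lambda)\lambda^d}{1-\lambda^{d+1}}.$$

For the upper bound, reveal the state at shared independent times, with probability per step equal to the right side. The last revealed state then has limiting correlation $\lambda^d$ with the present.

For the lower bound, put $x_t=b_t(1)-b_t(2)$. A symbol that changes the best guess with probability $p$ improves the chance of guessing correctly by at most $\min(p,1-p)\le h(p)/(2\log2)$. Hence $\mathbb E|x_t|-\lambda\mathbb E|x_{t-1}|\le H(M_t\mid\mathcal M_{t-1})/\log2$. Matching requires the average of $\mathbb E|x_t|$ to be at least $\lambda^d$.

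The gap disappears when many sources share a link, and so does the need for feedback. Let $\mathbf S_t$ consist of $n$ independent copies of the chain. Fix a discrete memoryless channel of capacity $C_0>0$ per use, and use it $\lfloor nC/C_0\rfloor$ times per step without feedback. Call age $d$ *attainable* if there are codes whose receivers output $\hat{\mathbf Y}_t$ with

$$\lim_{n\to\infty}\ \limsup_{t\to\infty}\ \|\mathcal L(\hat{\mathbf Y}_t,\mathbf S_t)-\mathcal L(\mathbf S_{t-d},\mathbf S_t)\|_{\rm TV}=0.$$

This reproduces the stale feed's payoff uniformly over all decisions with rewards in $[0,1]$, including decisions that couple the copies.

**Theorem 4 (Any channel).** *Age $d$ is attainable if $C>R(d)$, and only if $C\ge R(d)$.*

The proof is in Appendix B.

## 5 Noisy stale reports

So far the encoder has seen the state. Now let a sensor emit $O_t$ from $S_t$ through a memoryless channel with a finite alphabet. The encoder sees only $O_{\le t}$, which replaces $S_{\le t}$ in the definition of $I_t$. Given $O_{\le t}$, the record $\mathcal M_t$ is independent of the states and of later readings. Decisions still concern $S_t$. Assume $K>0$ entrywise.

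Let $R_{\rm sen}(d)$ be the infimum of the capacities at which the Gaussian link can match the stale noisy feed $(O_{t-d})$. Theorem 2 gives only a lower bound, because its code needs $S_t$.

The answer is expressed through the centered filter

$$Z_t=\mathbb P(S_t\in\cdot\mid O_{\le t})-\pi.$$

Let $\mathcal Z$ be the range of its covariance, with the inner product for which that covariance is the identity. Since $\mathbb E[Z_{t+1}\mid O_{\le t}]=Z_tK$, the map $z\mapsto zK$ preserves $\mathcal Z$. Call this map $A$, and put

$$Q(d)=\tfrac12\mathbb E|A^dZ_0|^2=\tfrac12\|A^d\|_{\rm HS}^2.$$

If $A^d=0$, the feed is worthless and its price is zero. We exclude this case.

**Theorem 5 (Price of a late noisy feed).** *If $A$ is not nilpotent, then as $d\to\infty$,*

$$R_{\rm sen}(d)=(1+o(1))\,\big(Q(d)-Q(d+1)\big).\tag{7}$$

*The lower bound holds for the information rate of a matching code on any channel.*

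*Proof sketch.* The encoder sends fictitious sensor readings. It tilts their law linearly in the true filter, so that the receiver's belief equals the stale belief computed from those readings. For the converse, small belief changes cost half their squared length. Large changes, and changes made when the filter's conditional covariance is atypical, are too rare to matter for a suitable Lipschitz decision. The full proof is in Appendix C. $\square$

No condition on the slow eigenvalue is needed. It may be repeated, complex or defective.

**Example 3 (A worse sensor is not cheaper).** With two hidden states and any informative sensor, $\mathcal Z$ is a line and $A=\lambda_2$. For $\lambda_2\ne0$,

$$R_{\rm sen}(d)\sim\tfrac12(1-\lambda_2^2)\lambda_2^{2d},$$

whatever the sensor noise. Noise lowers the value of the stale feed, but to leading order it leaves the price unchanged. The encoder's own knowledge is weakened by the same factor as the knowledge it must reproduce.

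**Conclusion.** For a receiver who may face any decision, delay and capacity exchange at an exact rate, the decrement of the temporal information. The law gives a lower limit on the age that any code can deliver, together with a code that reaches it.

# Appendix

## A Deferred proofs for digital links

### A.1 Simulating a weak channel

A *simulation* of a pair $(X,Y)$ of finite-valued variables is a variable $U$, independent of $X$, and a map $g$ such that $(X,g(X,U))$ has the law of $(X,Y)$. Its cost is $H(g(X,U)\mid U)$. Write $I=I(X;Y)$. Li and El Gamal (2018, Theorem 1) give a simulation of cost at most $I+\log_2(I+1)+4$ when all quantities are in bits. In nats, the cost is therefore at most

$$I+\log(I+1)+3.2\ \le\ 2I+4.\tag{8}$$

**Lemma 3 (Low-rate simulation).** *Some simulation costs at most $I+50\sqrt I$.*

*Proof.* The case $I=0$ is trivial, and $I\ge1$ follows from (8). So let $\sigma=\sqrt I\in(0,1)$.

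Let $q$ be the law of $Y$, and put $\rho(x,y)=\mathbb P(Y=y\mid X=x)/q(y)$. Draw $Y_1\sim q$ and $\theta$ uniform on $[0,1]$, independently of each other and of $X$. With $f(\rho)=\rho\log\rho-\rho+1$, we have $I=\mathbb Ef(\rho(X,Y_1))$. Write $w=(\rho-1)_+$. The inequality $f(1+v)\ge v^2/(2+2v/3)$ gives

$$(\rho-1)^2\le3f\ \ \text{for }\rho\le2,\qquad w\le3f\ \text{ and }\ w\log w\le f+w\le4f\ \ \text{for }\rho\ge2.\tag{9}$$

Output $Y_1$ if $\rho(X,Y_1)\ge\theta$, and otherwise reject it. Given $X=x$, rejection has probability $p(x)=\mathbb E_qw(x,\cdot)$. After a rejection, output a sample from $q_x=q\,w(x,\cdot)/p(x)$. The output then has the required law given $X$.

*The rejection flag.* Put $I_y=\mathbb Ef(\rho(X,y))$. Given $Y_1=y$ and $\theta$, Markov's inequality and (9) bound the probability of rejection by $\min\{1,3I_y/(1-\theta)^2\}$. Also $h(r)\le r\log(e/r)\le3r^{2/3}$. So the entropy of the flag given $(Y_1,\theta)$ is at most

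$$3\,\mathbb E_{y\sim q}\int_0^\infty\min\{1,(3I_y/s^2)^{2/3}\}\,ds=12\,\mathbb E_{y\sim q}\sqrt{3I_y}\le21\sigma.$$

*The replacement.* For each $(Y_1,\theta)$, simulate the channel $x\mapsto q_x$ by (8), with $X$ conditioned on rejection. There are only finitely many such conditional laws, and each uses its own shared randomness. The mutual information of this channel is at most the conditional mean of $D(q_X\|q)$. The expected cost is therefore at most

$$2\,\mathbb E[p(X)D(q_X\|q)]+4\,\mathbb Ep(X).$$

Pinsker's inequality gives $\mathbb Ep(X)\le\sigma$. Moreover,

$$\mathbb E[p(X)D(q_X\|q)]=\mathbb E\,w\log\frac w\sigma+\mathbb E\,p(X)\log\frac{\sigma}{p(X)}.$$

The second term is at most $\sigma$. By (9), the first integrand is at most $w^2/\sigma\le3f/\sigma$ when $w\le1$, and at most $4f+3f\log(1/\sigma)\le7f/\sigma$ when $w>1$. So the sum is at most $8\sigma$.

The total cost is at most $(21+16+4)\sigma\le50\sigma$. $\square$

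### A.2 Proof of Theorem 3

(i) Since $H(M_t\mid\mathcal M_{t-1})\ge I_t$, the lower bound follows from Theorem 1.

For the upper bound, generate $Y_t$ from (4) by Lemma 3, using fresh shared randomness $U_t$ with one independent part for each value of $Y_{t-1}$. Send $M_t=Y_t$. The induction in Theorem 1 shows that $(Y_{t-1},Y_t,S_t)$ has law $\pi(y)K(y,y')K^d(y',s)$. A receiver who acts on $Y_t$ alone earns the right side of (1), and the rest of its record can only help. For $t\ge2$,

$$H(Y_t\mid\mathcal M_{t-1})\le H(Y_t\mid Y_{t-1},U_t)\le R+50\sqrt R.$$

The last step uses Lemma 3, Jensen's inequality, and $I(S_t;Y_t\mid Y_{t-1})=R$.

(ii) Update every $\tau$ steps through the channel $K^\tau(y,y')K^d(y',s)/K^{d+\tau}(y,s)$. The same induction shows that the fictitious state has age $d$ at each update, and hence age at most $d+\tau-1$ at all times. An update carries conditional information $\mathcal T(d)-\mathcal T(d+\tau)\le\tau R$, since $R$ is non-increasing. Simulate it by (8). A prefix-free code, chosen given the previous fictitious state and the shared randomness, adds at most $\log2<0.8$.

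(iii) Condition on $\mathcal M_{t-1}$, and let $1-p$ be the probability of the most likely symbol. The conditional entropy is at least $-\log(1-p)\ge p$. On the most likely symbol, the belief moves by at most $p$ in total variation. The other symbols have total probability $p$. Hence

$$\mathbb E\|b_t-b_{t-1}K\|_{\rm TV}\le2H(M_t\mid\mathcal M_{t-1}).$$

Now $b_t-\pi=\sum_{j<t}(b_{t-j}-b_{t-j-1}K)K^j$. On vectors of sum zero, $K^j$ contracts total variation by the $j$-th term of $\kappa$. So the long-run average of $\mathbb E\|b_t-\pi\|_{\rm TV}$ is at most $2\kappa$ times the rate. Applying (1) to $\Phi(b)=\|b-\pi\|_{\rm TV}$ gives $\bar{\mathcal V}(d)\le2\kappa R_{\rm dig}(d)$.

Finally, bounding relative entropy by $\chi^2$ gives $R\le\mathcal T(d)\le4\bar{\mathcal V}(d)^2/\pi_{\min}^2$. Since $R\le\log N$, part (i) gives $R_{\rm dig}(d)\le(50+\sqrt{\log N})\sqrt R$. These three inequalities prove (6). $\square$

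## B Proof of Theorem 4

**Achievability.** Fix integers $k$ and $L$. Split the copies into groups of $k$. We may assume that $kL$ divides $n$, by adding a bounded number of simulated copies.

Each group runs the code of Theorem 3(ii) with $\tau=1$ and its own shared randomness. It restarts from the first step of the code every $L$ steps. Stagger the restarts so that a fraction $1/L$ of the groups restarts at each step. Precede each word by a self-delimiting description of its length, so that parsing does not depend on earlier steps.

By (8), a group's mean word length is at most $kR(d)+O(\log k)$ at an ordinary step and $k\mathcal T(d)+O(\log k)$ at a restart. Choose $k$, $L$ and $C'$ with

$$R(d)+\mathcal T(d)/L+O(k^{-1}\log k)<C'<C.$$

The groups are independent, and their word lengths have finitely many possible laws, each with finite mean. By the law of large numbers, the words of one step fit in $nC'$ nats with probability tending to one, uniformly in $t$. Send them with a channel code whose maximal error probability tends to zero.

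If the last $L$ steps had no overflow and no decoding error, the receiver knows the encoder's fictitious state in every group. Together with $\mathbf S_t$, that state has exactly the law of $(\mathbf S_{t-d},\mathbf S_t)$. A union bound over $L$ steps finishes the proof.

**Converse.** Let $\Gamma_n$ be the function of Lemma 1 for the product world. Let $b$ be a belief with marginals $b^1,\dots,b^n$, and let $\mathbf S\sim b$ have successor $\mathbf S'$. By (2),

$$\Gamma_n(b)=\mathbb E\,D\Big(\mathcal L(\mathbf S\mid\mathbf S')\,\Big\|\,\prod_iK^*(S'^i,\cdot)\Big)\ge\sum_i\mathbb E\,D\big(\mathcal L(S^i\mid S'^i)\,\|\,K^*(S'^i,\cdot)\big)=\sum_i\Gamma(b^i).$$

The inequality uses superadditivity of relative entropy against a product law, followed by convexity.

Take a decision $\Phi$ with $\Gamma-\eta\le\Phi\le\Gamma$. By acting on $\hat Y_t^i$ as if it were $S^i_{t-d}$, the receiver obtains $\mathbb E\Phi(b^i_t)\ge R(d)-\eta-o(1)$ for all $i$ and all large $t$. Here $o(1)\to0$ as $n\to\infty$. Lemma 1 now gives $C\ge R(d)-\eta-o(1)$. Let $n\to\infty$ and then $\eta\to0$. $\square$

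## C Proof of Theorem 5

Constants $c$ depend only on $K$ and the sensor. Terms $o(1)$ tend to zero as $d\to\infty$, uniformly in $t$ and in the code. We treat elements of $\mathcal Z$ as column vectors in an orthonormal basis. Put $\varepsilon=\|A^d\|_{\rm HS}$ and $P=Q(d)-Q(d+1)$.

### C.1 Preliminaries

The filter is bounded. Conditional expectation reduces covariance, so $AA^\top\preceq\mathrm{Id}$ and $\|A\|\le1$. Since $K$ mixes, $\sum_j\|A^j\|<\infty$ and $\varepsilon\to0$.

The innovation $\iota=Z_1-AZ_0$ is orthogonal to $Z_0$, so $P=\frac12\mathbb E|A^d\iota|^2$. Therefore

$$P\le\frac{\varepsilon^2}2=\frac12\sum_{j\ge0}\mathbb E|A^{d+j}\iota|^2\le cP.\tag{10}$$

Because $K>0$, the filter forgets its past uniformly: $Z_t$ is within $c\varrho^j$ of a function of the last $j$ readings, for some $\varrho<1$ (Cappé et al., 2005, Section 4.3). Take $j=\lfloor L/2\rfloor$. Given $O_{\le t-L}$, the law of those readings is within an exponentially small total variation distance of its stationary law. By causality, there are thus constants $\eta_L\to0$ such that every code satisfies

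$$\big\|\mathbb E[Z_tZ_t^\top\mid\mathcal M_{t-L}]-\mathrm{Id}\big\|\le\eta_L\quad\text{almost surely}.\tag{11}$$

Here $\mathcal M_j=U$ for $j\le0$. From now on $L=\lceil\varepsilon^{-1/2}\rceil$.

For any code put $y_t=\mathbb E[Z_t\mid\mathcal M_t]$, with $y_0=0$. Then $b_t=\pi+y_t$ and $\mathbb E[Z_t\mid\mathcal M_{t-1}]=Ay_{t-1}$. The stale feed gives the belief $\pi+A^dZ_{t-d}$.

### C.2 Upper bound

Let $z_t(o_{1:t})=\mathbb E[Z_t\mid O_{1:t}=o_{1:t}]$, with $z_0=0$. We construct readings $O'_t$, known to the receiver, such that

$$O'_{1:t}\ \text{has the law of}\ O_{1:t},\qquad y_t=A^dz_t(O'_{1:t}).\tag{12}$$

Suppose this holds at step $t-1$. Let $q$ be the law of $O_t$ given $O_{1:t-1}=O'_{1:t-1}$, and put

$$u(o)=A^d\big(z_t(O'_{1:t-1},o)-Az_{t-1}(O'_{1:t-1})\big),\qquad\Sigma_t=\mathrm{Cov}(Z_t\mid\mathcal M_{t-1}).$$

Then $\sum_oq(o)u(o)=0$ and $|u(o)|\le c\varepsilon$. Send $O'_t$ by Lemma 2 through the channel

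$$W(o\mid Z_t)=q(o)\Big(1+\big\langle u(o),\Sigma_t^{-1}(Z_t-Ay_{t-1})\big\rangle\Big).\tag{13}$$

If $\Sigma_t\succeq\frac12\mathrm{Id}$, the factor in parentheses is $1+O(\varepsilon)$, so (13) is a channel for large $d$. Its output law is $q$. After output $o$, the conditional mean of $Z_t$ is $Ay_{t-1}+u(o)$. This proves (12) at step $t$.

It remains to control $\Sigma_t$, assuming that $\Sigma_j\succeq\frac12\mathrm{Id}$ for $j<t$. By Bayes' rule, each earlier signal multiplies the conditional law of the world by its factor in (13). Fewer than $L$ signals separate $\mathcal M_{t-L}$ from $\mathcal M_{t-1}$. With (11), this gives

$$\|\Sigma_t-\mathrm{Id}\|\le\eta_L+c\big((1+c\varepsilon)^L-1\big)+|Ay_{t-1}|^2=o(1).$$

This closes the induction for large $d$.

Since $(1+v)\log(1+v)-v=\frac12v^2(1+O(|v|))$, the energy of step $t$ is

$$(1+O(\varepsilon))\,\tfrac12\mathbb E\langle u(O'_t),\Sigma_t^{-1}u(O'_t)\rangle=(1+o(1))\,\tfrac12\mathbb E|u(O'_t)|^2.$$

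By (12), $\mathbb E|u(O'_t)|^2=\mathbb E|A^dz_t(O_{1:t})|^2-\mathbb E|A^{d+1}z_{t-1}(O_{1:t-1})|^2$. This tends to $2P$ as $t\to\infty$, by stationarity and martingale convergence. For the same reason, $y_t$ converges in law to $A^dZ_0$. So the code matches the feed with average energy $(1+o(1))P$.

### C.3 Lower bound

Take a matching code with information rate $C$. We may assume $C\le2P$, so $C\le\varepsilon^2$. Write $\operatorname{av}a_t=\limsup_n\frac1n\sum_{t\le n}a_t$, and fix a small $\delta>0$.

Put $u_t=y_t-Ay_{t-1}$, so that $\mathbb E[u_t\mid\mathcal M_{t-1}]=0$. Let

$$J_t=D\big(\mathcal L(Z_t\mid\mathcal M_t)\,\|\,\mathcal L(Z_t\mid\mathcal M_{t-1})\big).$$

Then $\mathbb EJ_t\le I_t$, and Pinsker's inequality gives $|u_t|^2\le cJ_t$. Hence

$$\operatorname{av}\mathbb E|u_t|^2\le c\varepsilon^2.\tag{14}$$

*The covariance is usually typical.* Let $G_t$ be the event $\|\mathbb E[Z_tZ_t^\top\mid\mathcal M_{t-1}]-\mathrm{Id}\|\le\delta$. By the chain rule and causality,

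$$I(Z_t;\mathcal M_{t-1}\mid\mathcal M_{t-L})\le\sum_{t-L<j<t}I_j,$$

where $I_j=0$ for $j\le0$. Pinsker's inequality, (11) and Markov's inequality now give

$$\operatorname{av}\mathbb P(G_t^c)\le(\eta_L+c\sqrt L\,\varepsilon)/\delta=o(1).\tag{15}$$

*Small changes have quadratic cost.* On $G_t$, every vector $\theta$ with $|\theta|\le\delta$ satisfies

$$\log\mathbb E\big[e^{\langle\theta,Z_t-Ay_{t-1}\rangle}\mid\mathcal M_{t-1}\big]\le\tfrac12e^{c\delta}(1+\delta)|\theta|^2.$$

By the variational formula for relative entropy, $J_t$ is at least $\langle\theta,u_t\rangle$ minus the left side. Take $\theta=u_t$ when $|u_t|\le\delta$. With $v_t=u_t\mathbf 1\{G_t,\ |u_t|\le\delta\}$, we obtain

$$J_t\ge\tfrac12(1-c\delta)|v_t|^2.\tag{16}$$

*The other changes are negligible.* Put $\tilde v_t=v_t-\mathbb E[v_t\mid\mathcal M_{t-1}]$. Then $\mathbb E|\tilde v_t|^2\le\mathbb E|v_t|^2$. Since $u_t$ has conditional mean zero,

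$$\mathbb E|u_t-\tilde v_t|\le2\,\mathbb E|u_t-v_t|\le\frac{2\,\mathbb E|u_t|^2}\delta+2\sqrt{\mathbb E|u_t|^2\,\mathbb P(G_t^c)}.$$

By (14), (15) and Cauchy–Schwarz, the average of the right side is $o(\varepsilon)$. Define $\tilde y_t=A\tilde y_{t-1}+\tilde v_t$ with $\tilde y_0=0$. As $\sum_j\|A^j\|<\infty$,

$$\operatorname{av}\mathbb E|y_t-\tilde y_t|=o(\varepsilon).\tag{17}$$

*The test decision.* The quadratic $\psi(y)=\frac12(|y|^2-|Ay|^2)$ is convex, because $\|A\|\le1$. It satisfies $\mathbb E\psi(A^dZ_0)=P$. Orthogonality gives $\mathbb E|\tilde y_t|^2=\mathbb E|A\tilde y_{t-1}|^2+\mathbb E|\tilde v_t|^2$. Summing over $t$ and using (16),

$$\operatorname{av}\mathbb E\psi(\tilde y_t)\le\tfrac12\operatorname{av}\mathbb E|\tilde v_t|^2\le\frac C{1-c\delta}.\tag{18}$$

All values of $A^dZ_0$ lie in a ball of radius $c\varepsilon$ about the origin. Let $\Psi$ be the supremum of the tangent planes of $\psi$ at points of this ball. Then $\Psi$ is convex and $c\varepsilon$-Lipschitz. It is at most $\psi$ everywhere and equals $\psi$ on the ball. Composing it with a linear projection of $b-\pi$ onto $\mathcal Z$ gives a continuous convex function of the belief. Matching, (17) and (18) yield

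$$P=\mathbb E\Psi(A^dZ_0)\le\operatorname{av}\mathbb E\Psi(y_t)\le\frac C{1-c\delta}+o(\varepsilon^2).$$

By (10), $C\ge(1-c\delta-o(1))P$. Let $d\to\infty$ and then $\delta\to0$. $\square$

## D Open problems

(1) Theorem 5 is asymptotic. The exact price of a noisy feed at a fixed delay remains open. (2) Theorem 3 gives the order of the digital price in every world, but we identify its leading constant only for the symmetric two-state chain. (3) For a single source, exact attainment uses feedback and an average energy constraint. We do not know the price without feedback or under a peak constraint. (4) Our codes serve all decisions at once. The best $m$-bit report for one fixed decision, asked for by Szpankowski (2026), is a different problem and is not settled here.
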